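# Hoeffding Bounds for Markov Chains with Oscillating Weights: When the Mixing Time Drops Out

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chernoff–Hoeffding bounds for a $t$-step random walk $(V_1,\dots,V_t)$ allow a different weight function $f_i$ at each step, and they lose a factor of the mixing time $T$ in the exponent. We ask whether this loss is needed when the weight functions cancel over time. For every *lazy reversible* ergodic finite chain started from stationarity, we show that $\sum_i f_i(V_i)$ is sub-Gaussian with variance proxy $O\big(\sum_I \mathrm{osc}(\sum_{i\in I}f_i)^2\big)$. Here $\mathrm{osc}$ is the maximum minus the minimum, and $I$ ranges over the dyadic intervals of length less than $2\min\{t,T\}$. Up to a universal constant, this proxy is never larger than those in the Hoeffding bounds based on the mixing time or the spectral expansion. It can be smaller by a factor of order $T$.

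For weights $f_i=a_if$ with $f$ taking values in $[0,1]$, we determine up to universal constants the best translation-invariant quadratic variance proxy for four classes of chains with mixing time at most $T$. A frequency $z$ on the unit circle costs $T$ for general chains, $\min\{T,|1-z|^{-2}\}$ for lazy chains, $\min\{T,|1-z^2|^{-1}\}$ for reversible chains, and $\min\{T,|1-z|^{-1}\}$ for lazy reversible chains.

The upper bounds for lazy reversible chains extend to reversible chains in continuous time. An arbitrary initial distribution costs a prefactor in the tail bounds.

## 1 Introduction

We study the concentration of sums along a Markov chain when the summands change with time. Let $M$ be an ergodic chain on $[n]$ with stationary distribution $\pi$ and mixing time $T$. Let $(V_1,\dots,V_t)$ be a walk on $M$, let $f_1,\dots,f_t:[n]\to\mathbb R$ be weight functions, and put

$$X=\sum_{i=1}^t\big(f_i(V_i)-\mathrm E_\pi f_i\big).$$

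Chung, Lam, Liu and Mitzenmacher [3] proved Chernoff bounds for $X$ in which the walk is worth about $t/T$ independent samples. Their bounds allow distinct $[0,1]$-valued $f_i$ with a common mean, and they treat reversible and irreversible chains alike. For a stationary walk, the additive form of such a bound is

$$\Pr[|X|\ge s]\le 2\exp\Big(-\Omega\Big(\frac{s^2}{T\sum_i \mathrm{osc}(f_i)^2}\Big)\Big).\tag{1}$$

Much is known about the factor $T$. Spectral bounds go back to Gillman [6] and Lezaud [11]. León and Perron [10] found the sharp dependence on the spectral gap for reversible chains and a fixed weight function. Fan, Jiang and Sun [4] found the sharp dependence on the spectral expansion for time-dependent weights; see also [8, 17]. Paulin [15] introduced the pseudo-spectral gap. For a fixed weight function there are also bounds in terms of function-specific mixing times [16] and of the singular value gap [7, 18].

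None of these bounds detects cancellation between different steps. Those that allow distinct weights are unchanged when some $f_i$ is replaced by $-f_i$. Yet the two-state example showing that $T$ is necessary in [3] uses the same function at every step. This suggests a question: *if the weight functions oscillate in time, must we still pay for the mixing time?*

The answer separates reversible from irreversible chains. Take $f_i=a_if$ with $f:[n]\to[0,1]$ and signs $a_i=\pm1$. For irreversible chains, no sign pattern removes the factor $T$ once $t\ge T\log t$. For a stationary walk on a lazy reversible chain, signs whose partial sums are bounded by $h$ give $\Pr[|X|\ge\delta t]\le 2\exp(-\Omega(\delta^2t/h))$, however slowly the chain mixes.

We prove two results. First, we give a bound for lazy reversible chains and arbitrary weights that takes account of cancellation at every time scale (Theorem 3.1). Its core is that the Haar coefficients of such a walk, over all positions and scales together, satisfy Hoeffding's inequality as if they were independent, up to a universal constant. Second, for weights $a_if$ we find the optimal price of each frequency in four classes of chains (Theorem 3.2). In the lazy reversible class the price is at most a constant times the reciprocal of the frequency. Thus the moment generating function of any centered bounded observable is dominated by that of a multiple of Gaussian "$1/f$ noise".

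The closest earlier tool that needs no mixing is the forward–backward martingale decomposition of Lyons and Zheng [12], used in discrete time by Naor, Peres, Schramm and Sheffield [13]. It handles one time scale at a time. Our main task is to combine the scales without a loss that grows with their number.

We use the duality between exponential moments and relative entropy, as in [2], and we expand the entropy in both directions of time, as in [5]. We then show that the entropy of any law on paths controls half a time derivative of its marginals. This step is a nonlinear relative of Kaplan's method [9] of testing a parabolic equation against a Hilbert transform in time. It relies on a Bellman function argument in the style of [14].

## 2 Preliminaries

Chains are finite and ergodic, and logarithms are natural. The letter $C$ denotes universal constants, and $A\lesssim B$ means $A\le CB$. We write $\mathrm{osc}(f)=\max f-\min f$. A walk is *stationary* if $V_1$ has law $\pi$.

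The *mixing time* of $M$ is the least $T\ge1$ such that $\|\varphi M^T-\pi\|_{TV}\le1/8$ for every distribution $\varphi$. For $u\in\mathbb R^n$ let $\|u\|_\pi^2=\sum_xu(x)^2/\pi(x)$. The *spectral expansion* $\lambda(M)$ is the maximum of $\|uM\|_\pi/\|u\|_\pi$ over nonzero $u$ with $\sum_xu(x)=0$. The chain is *lazy* if $M(x,x)\ge1/2$ for all $x$. It is *reversible* if it equals its time reversal $\tilde M(x,y)=\pi(y)M(y,x)/\pi(x)$.

Our main bound holds for the following class, whose name we take from [1].

**Definition 2.1 (Forward–backward chain).** The chain $M$ is *forward–backward* if there are a finite set $\mathcal Y$ and a distribution $\kappa$ on $[n]\times\mathcal Y$ with first marginal $\pi$ such that $M(x,x')=\sum_y\kappa(y\mid x)\,\kappa(x'\mid y)$.

Every multiplicative reversiblization $K\tilde K$ has this form, with $\kappa(x,y)=\pi(x)K(x,y)$. In particular, so does the square of a reversible chain. Every lazy reversible chain $M=(\mathrm{Id}+K)/2$ also has this form: draw $y=(y_0,y_1)$ with probability $\pi(y_0)K(y_0,y_1)$, and let $x$ be a uniformly chosen coordinate of $y$.

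We use two known results about general chains. The first, from [3, Claim 3.1], is that $\lambda(M^L)\le1/2$ for all $L\ge T$. The second is [4, Theorem 1]: if $\lambda=\lambda(M)<1$, then a stationary walk satisfies $\log\mathrm Ee^X\le\frac18\frac{1+\lambda}{1-\lambda}\sum_i\mathrm{osc}(f_i)^2$. Splitting the steps into residue classes modulo $L$ and applying Hölder's inequality, we obtain

$$\log \mathrm Ee^X\le\frac{3L}8\sum_i\mathrm{osc}(f_i)^2\qquad\text{whenever }\lambda(M^L)\le\tfrac12.\tag{2}$$

**Dyadic intervals.** These are the sets $I=\{k2^l+1,\dots,(k+1)2^l\}$ with integers $k,l\ge0$. If $|I|\ge2$, its left and right halves are $I^-$ and $I^+$. For a sequence $u$, let $\langle u\rangle_I$ be its average over $I$, and let

$$H_I(u)=\langle u\rangle_{I^+}-\langle u\rangle_{I^-}$$

be its Haar coefficient. For $g:[n]\to\mathbb R$, we write $g(V)$ for the sequence $(g(V_i))_i$.

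**Entropy.** For a positive random variable $Z$ of mean one, let $\mathrm{Ent}(Z)=\mathrm E[Z\log Z]$. If $Z=e^\Xi/\mathrm Ee^\Xi$, then

$$\log\mathrm Ee^\Xi=\mathrm E[Z\Xi]-\mathrm{Ent}(Z).\tag{3}$$

For $a,b>0$ and $v\in\mathbb R$, put

$$\ell(a,b)=a\log(a/b)-a+b,\qquad \Theta(v,b)=|v|\log(1+|v|/b).$$

The function $\ell$ is jointly convex, and $\Theta$ is nonincreasing in $b$. Moreover,

$$(\sqrt a-\sqrt b)^2\le\ell(a,b),\qquad\Theta(a-b,b)\le2\ell(a,b),\qquad\Theta(v_1+v_2+v_3,b)\le9\sum_m\Theta(v_m,b).\tag{4}$$

The first inequality follows from $\log\sqrt{b/a}\le\sqrt{b/a}-1$. The second follows by homogeneity from $\ell(1+v,1)\ge\int_0^{|v|}\log(1+s)\,ds\ge\frac12\Theta(v,1)$. The third follows from $\log(1+3s)\le3\log(1+s)$.

The next lemma is a standard form of the chain rule.

**Lemma 2.2.** Let $U_1,\dots,U_m$ be a finite-valued Markov sequence, not necessarily homogeneous. Let $Z$ be a positive function of it with mean one. Write $Z_k=\mathrm E[Z\mid U_k]$ and $Z_{k,k+1}=\mathrm E[Z\mid U_k,U_{k+1}]$. Then

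$$\sum_{k<m}\mathrm E\big[\ell(Z_{k,k+1},Z_k)+\ell(Z_{k,k+1},Z_{k+1})\big]\le2\,\mathrm{Ent}(Z).$$

*Proof.* Let $Z_{\le k}=\mathrm E[Z\mid U_1,\dots,U_k]$. The terms $\mathrm E\,\ell(Z_{\le k+1},Z_{\le k})=\mathrm{Ent}(Z_{\le k+1})-\mathrm{Ent}(Z_{\le k})$ sum to at most $\mathrm{Ent}(Z)$. By the Markov property, the conditional mean of $(Z_{\le k+1},Z_{\le k})$ given $(U_k,U_{k+1})$ is $(Z_{k,k+1},Z_k)$. Jensen's inequality then gives $\sum_k\mathrm E\,\ell(Z_{k,k+1},Z_k)\le\mathrm{Ent}(Z)$. The reversed sequence is also Markov, which gives the other half. ∎

## 3 Hoeffding Bounds for Discrete Time Markov Chains

Our main result is the following.

**Theorem 3.1.** Let $M$ be an ergodic forward–backward chain on $[n]$, for example a lazy reversible one. Let $(V_1,\dots,V_t)$ be a walk on $M$ with initial distribution $\varphi$. Let $f_1,\dots,f_t:[n]\to\mathbb R$, set $f_i=0$ for $i>t$, and let $X=\sum_i(f_i(V_i)-\mathrm E_\pi f_i)$. Let $L$ be a power of two such that $L\ge t$ or $\lambda(M^L)\le1/2$, and define

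$$\sigma^2=\sum_{I\text{ dyadic},\ |I|\le L}\mathrm{osc}\Big(\sum_{i\in I}f_i\Big)^2 .$$

There is a universal constant $C$ such that:

1. If $\varphi=\pi$, then $\mathrm Ee^{X}\le\exp(C\sigma^2)$.
2. For every $\varphi$ and $s>0$, we have $\Pr[|X|\ge s]\le2\|\varphi\|_\pi\exp\big(-s^2/(8C\sigma^2)\big)$.

Any power of two $L\ge\min\{t,T\}$ is allowed.

For our second result, let $a=(a_1,\dots,a_t)$ be real and put $\hat a(z)=\sum_ia_iz^i$. For a function $S$ on the unit circle, let $\|a\|_S^2=\oint|\hat a(z)|^2S(z)$, where $\oint$ denotes the average over $|z|=1$.

**Theorem 3.2.** Fix an integer $T\ge12$ and a row of the following table.

| Ergodic chains with mixing time at most $T$ | $S(z)$ |
|---|---|
| all | $T$ |
| lazy | $\min\{T,\ \lvert1-z\rvert^{-2}\}$ |
| reversible | $\min\{T,\ \lvert1-z^2\rvert^{-1}\}$ |
| lazy and reversible | $\min\{T,\ \lvert1-z\rvert^{-1}\}$ |

For a stationary walk on a chain of this class and $f:[n]\to[0,1]$, let $X=\sum_ia_i(f(V_i)-\mathrm E_\pi f)$.

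1. For every chain in the class and all $f$, $t$ and $a$, we have $\mathrm Ee^X\le\exp(C\|a\|_S^2)$.
2. Let $S'\ge0$ be continuous with $S'(\bar z)=S'(z)$. If $\mathrm Ee^X\le\exp(\|a\|_{S'}^2)$ for every chain in the class and all $f$, $t$ and $a$, then $S'\ge S/C$ everywhere.

The upper bound in the first row is the known bound (2). Theorem 3.2 is proved in Appendices A and B. We make several remarks before proving Theorem 3.1.

**Comparison with mixing time and spectral bounds.** By Cauchy–Schwarz, $\sigma^2\le2L\sum_i\mathrm{osc}(f_i)^2$. We may take $L\le2T$ or $L\le2/(1-\lambda(M))$. So for forward–backward chains, Theorem 3.1 contains (1) and the bound of [4] up to the constant.

Now let $f_i=a_if$, where $f$ is $[0,1]$-valued and the signs $a_i$ have partial sums bounded by $h$. Take $t\le L<2t$. The intervals of length $2^l$ contribute $O(t2^{-l}\min\{2^l,h\}^2)$. Hence $\sigma^2=O(th)$, in place of the $tT$ in (1).

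**Irreversible chains.** Given any signs $a_1,\dots,a_t$ and $T\ge12$, consider a directed cycle on $[2t]$. The walk advances one step with probability $1-3/T$ and otherwise jumps to a uniform state, so its mixing time is at most $T$. For $x\in[t]$, put $f(x)=(1+a_x)/2$ and $f(x+t)=(1-a_x)/2$. With probability at least $e^{-4t/T}/(2t)$, the stationary walk has $V_i=i$ for all $i$, and then $X=t/2$. For $t\ge T\log t$ this matches the exponent in (1), whatever the signs.

**Comparison with a scale-by-scale argument.** Write $\sigma^2=\sum_l\sigma_l^2$, grouping the intervals by length. A single scale can be handled by the martingale decomposition of [12, 13] and Azuma's inequality. Combining the scales by Hölder's inequality gives the proxy $(\sum_l\sigma_l)^2$. This suffices for the example with bounded partial sums, but in general it exceeds $\sigma^2$ by a factor of up to $1+\log_2L$. In continuous time there are infinitely many scales, and the loss is unbounded.

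**The variance is not a valid proxy.** Let $t=2m$ and $a_i=1/(i-m-\frac12)$. The standard estimate for partial sums of a sine series gives $|\hat a(z)|\lesssim\min\{1,t|1-z|\}$. So $\mathrm{Var}\,X=O(1)$ for every stationary walk, while Theorem 3.2 gives the proxy $O(\log t)$ for lazy reversible chains.

The logarithm is needed. Let a chain on $\{0,1\}$ switch states with probability $1/t$, and let $f(x)=x$. With probability at least $1/(2et)$, the walk spends its first $m$ steps at $0$ and its last $m$ steps at $1$. Then $X\ge\log t$, so every sub-Gaussian proxy is $\Omega(\log t)$.

**Scope.** The constant produced by our proof is very large, and we have not optimized it. Our bounds are additive and do not improve the multiplicative bounds of [3] for small means. Item 2 of Theorem 3.2 asserts optimality among the forms $\|a\|_{S'}^2$, and not for each individual sequence $a$.

*Proof (of Theorem 3.1).* Let $N\ge\max\{t,L,2\}$ be a power of two, and extend the walk to $N$ steps. From now on, dyadic intervals are subsets of $[N]$. For a positive sequence $r$ on $[N]$, define

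$$\mathcal H(r)=\sum_{|I|\ge2}\frac{H_I(r)^2}{\langle r\rangle_I}.$$

This is a dyadic analogue of the squared $H^{1/2}$ seminorm of $\sqrt r$. We need two claims. Both concern a stationary walk $(V_1,\dots,V_N)$ on a forward–backward chain, and neither involves the mixing time.

**Claim 3.3.** Let $Z$ be a positive function of the walk with mean one. Let $\rho(x)$ be the sequence $\rho_i(x)=\mathrm E[Z\mid V_i=x]$. Then $\mathrm E_{x\leftarrow\pi}\,\mathcal H(\rho(x))\le C_0\,\mathrm{Ent}(Z)$ for a universal constant $C_0$.

**Claim 3.4.** For arbitrary functions $g_I:[n]\to\mathbb R$,

$$\mathrm E\exp\Big(\sum_{|I|\ge2}\Big[H_I\big(g_I(V)\big)-\frac{C_0}4\big\langle g_I(V)^2\big\rangle_I\Big]\Big)\le1 .$$

Claim 3.3 is proved in the next three subsections. To deduce Claim 3.4, let $\Xi$ be the sum in the exponent and let $Z=e^\Xi/\mathrm Ee^\Xi$. Maximizing a quadratic in each $g_I(x)$ gives

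$$\mathrm E[Z\Xi]=\mathrm E_\pi\sum_{|I|\ge2}\Big[g_IH_I(\rho)-\frac{C_0}4g_I^2\langle\rho\rangle_I\Big]\le\frac{\mathrm E_\pi\mathcal H(\rho)}{C_0}\le\mathrm{Ent}(Z).$$

Claim 3.4 now follows from (3).

We turn to item 1 of the theorem. We may assume $\mathrm E_\pi f_i=0$ for all $i$. Put $F_I=\sum_{i\in I}f_i$, so that $\max|F_I|\le\mathrm{osc}(F_I)$. The Haar expansion of the sequence $(f_i)$ on each block of length $L$ gives $X=X'+X''$, where

$$X'=\sum_{|I|=L}\langle F_I(V)\rangle_I,\qquad X''=\sum_{2\le|I|\le L}H_I\big(g_I(V)\big),\qquad g_I=\frac{F_{I^+}-F_{I^-}}2 .$$

Since $\sum_{2\le |I|\le L}\max g_I^2\le\sigma^2$, Claim 3.4 gives $\log\mathrm Ee^{2X''}\le C_0\sigma^2$.

In $X'$, each step of a block $I$ has weight function $F_I/L$. If $\lambda(M^L)\le1/2$, then (2) gives $\log\mathrm Ee^{2X'}\le\frac32\sigma^2$. If $L\ge t$, only the first block contributes, and Hoeffding's lemma for one bounded variable gives the same bound. Item 1 follows by Cauchy–Schwarz.

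Applying item 1 to multiples of the weights gives $\Pr[|X|\ge s]\le2\exp(-s^2/(4C\sigma^2))$ for the stationary walk. The walk from $\varphi$ has density $\varphi(V_1)/\pi(V_1)$ with respect to the stationary one. Cauchy–Schwarz therefore yields item 2. ∎

### 3.1 Entropy vs. Oscillation of the Marginals

In this subsection we reduce Claim 3.3 to two deterministic lemmas about sequences. The increment $\rho_{i+1}-\rho_i$ is the net inflow of a flux along the pairs $(x,y)$, and the entropy controls this flux. We test this conservation law against a nonlinear function of $\rho$, which must do two things:

- its pairing with $\rho$ must recover $\mathcal H(\rho)$;
- it must change little between the two ends of a pair $(x,y)$.

For $|I|\ge4$, define the second differences

$$W_I^\pm(u)=H_{I^\pm}(u)-\tfrac12H_I(u).$$

In terms of the averages of $u$ on the four quarters of $I$, the coefficients of $W_I^-$ are $\frac14(-3,5,-1,-1)$, and those of $W_I^+$ are $\frac14(1,1,-5,3)$. Both functionals vanish on affine sequences.

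Call a sequence $\gamma$ *admissible for $I$* if it vanishes outside $I$, sums to zero, and satisfies $|\gamma(i+1)-\gamma(i)|\le5/|I|$ for all $i$. Write $W_I^\pm(u)=\sum_kw(k)u_k$ and set $\Gamma_I^\pm(i)=-\sum_{k\le i}w(k)$. Then $\Gamma_I^\pm$ is supported on $I\setminus\{\max I\}$, and summation by parts gives

$$W_I^\pm(u)=\sum_{i<N}\Gamma_I^\pm(i)\,(u_{i+1}-u_i).\tag{5}$$

Taking $u_i=i$ shows that $\Gamma_I^\pm$ sums to zero. Hence both $\Gamma_I^\pm$ and its shift $i\mapsto\Gamma_I^\pm(i-1)$ are admissible for $I$.

For a positive sequence $r$, define

$$\chi_I=\frac{\langle\sqrt r\rangle_I^2}{\langle r\rangle_I},\qquad G_I^\pm(r)=\chi_I^3\,\frac{W_I^\pm(r)}{\langle r\rangle_I}.$$

The number $\chi_I\in(0,1]$ equals $1$ when $r$ is constant on $I$, and it is small when $r$ is concentrated on a small part of $I$. The $G_I^\pm$ are our test functions. Below, $\sum_{I,\pm}$ runs over $|I|\ge4$ and both signs.

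**Lemma 3.5 (The test functions recover $\mathcal H$).** For every positive sequence $r$,

$$\mathcal H(r)\lesssim\frac{H_{[N]}(r)^2}{\langle r\rangle_{[N]}}+\sum_{I,\pm}G_I^\pm(r)\,W_I^\pm(r).$$

**Lemma 3.6 (The test functions are stable).** Let each $\gamma_I^\pm$ be admissible for $I$. For positive sequences $p,q$ and a real sequence $u$,

$$\Big|\sum_{I,\pm}\big(G_I^\pm(p)-G_I^\pm(q)\big)\sum_i\gamma_I^\pm(i)u_i\Big|\lesssim\sum_i\Big[(\sqrt{p_i}-\sqrt{q_i})^2+\Theta(u_i,p_i)+\Theta(u_i,q_i)\Big].$$

*Proof (of Claim 3.3).* Extend the walk to a Markov sequence $V_1,Y_1,V_2,\dots,Y_{N-1},V_N$ using the two conditional laws of $\kappa$. Both $(V_i,Y_i)$ and $(V_{i+1},Y_i)$ have law $\kappa$. For $i<N$ and $(x,y)$ in the support of $\kappa$, put

$$\alpha_i=\mathrm E[Z\mid V_i=x,Y_i=y],\qquad\beta_i=\mathrm E[Z\mid V_{i+1}=x,Y_i=y],\qquad\eta_i=\mathrm E[Z\mid Y_i=y].$$

The flux $j_i=\beta_i-\alpha_i$ satisfies

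$$\mathrm E_\kappa[j_i\mid x]=\rho_{i+1}-\rho_i,\qquad\mathrm E_\kappa[j_i\mid y]=0.\tag{6}$$

Define $c_i=\ell(\alpha_i,\rho_i)+\ell(\alpha_i,\eta_i)+\ell(\beta_i,\eta_i)+\ell(\beta_i,\rho_{i+1})$. Lemma 2.2 gives $\sum_i\mathrm E_\kappa c_i\le2\,\mathrm{Ent}(Z)$.

We first record pointwise bounds in terms of $c_i$. By (4), the square roots of any two of $\rho_i,\alpha_i,\eta_i,\beta_i,\rho_{i+1}$ differ by at most $2\sqrt{c_i}$. Let $\rho_i^*=\max\{\rho_i,\rho_{i+1}\}$. Then

$$\Theta(\rho_{i+1}-\rho_i,\rho_i^*)\le(\rho_{i+1}-\rho_i)^2/\rho_i^*\le16c_i .$$

We may write $j_i=(\beta_i-\rho_{i+1})+(\rho_{i+1}-\rho_i)-(\alpha_i-\rho_i)$, and also $j_i=(\beta_i-\eta_i)-(\alpha_i-\eta_i)$. Applying (4) to these two decompositions gives

$$\Theta(j_i,\rho_i^*)+\Theta(j_i,\eta_i)\lesssim c_i.\tag{7}$$

Let $\bar\eta_i=\max\{\eta_{i-1},\eta_i\}$ for $1<i<N$, with $\bar\eta_1=\eta_1$ and $\bar\eta_N=\eta_{N-1}$. Then

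$$\sum_i(\sqrt{\rho_i}-\sqrt{\bar\eta_i})^2\le8\sum_ic_i.\tag{8}$$

The sequence $\rho$ depends only on $x$, and $\bar\eta$ depends only on $y$. So (5) and (6) give

$$\mathrm E_\pi\sum_{I,\pm}G_I^\pm(\rho)W_I^\pm(\rho)=\mathrm E_\kappa\sum_{I,\pm}\big(G_I^\pm(\rho)-G_I^\pm(\bar\eta)\big)\sum_{i<N}\Gamma_I^\pm(i)j_i.\tag{9}$$

Fix $(x,y)$. We assign $j_i$ to whichever of the times $i,i+1$ has the larger value of $\rho$. That is, we put $u_i=j_i\mathbf 1[\rho_i\ge\rho_{i+1}]$ and $u'_{i+1}=j_i\mathbf 1[\rho_i<\rho_{i+1}]$, with $u_N=u'_1=0$. Then

$$\sum_i\Gamma_I^\pm(i)j_i=\sum_i\Gamma_I^\pm(i)u_i+\sum_i\Gamma_I^\pm(i-1)u'_i .$$

Both $\Theta(u_i,\rho_i)+\Theta(u_i,\bar\eta_i)$ and $\Theta(u'_{i+1},\rho_{i+1})+\Theta(u'_{i+1},\bar\eta_{i+1})$ are at most the left side of (7). Apply Lemma 3.6 with $p=\rho$ and $q=\bar\eta$, once to $u$ and once to $u'$. By (7) and (8), the quantity (9) is at most $C\sum_i\mathrm E_\kappa c_i\lesssim\mathrm{Ent}(Z)$.

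It remains to bound the first term in Lemma 3.5. Let $A$ and $B$ be the averages of $\rho(x)$ over the two halves of $[N]$. By (4), that term is

$$\frac{2(A-B)^2}{A+B}\le4(\sqrt A-\sqrt B)^2\le8\ell(A,1)+8\ell(B,1).$$

By Jensen's inequality, its mean under $\pi$ is at most $16\,\mathrm{Ent}(Z)$. Lemma 3.5 now gives the claim. ∎

### 3.2 Recovering First Differences from Second Differences

*Proof (of Lemma 3.5).* Write

$$\nu_I=\frac{H_I(r)^2}{\langle r\rangle_I},\qquad\omega_I=\frac{W_I^-(r)^2+W_I^+(r)^2}{\langle r\rangle_I}.$$

Our goal is $\mathcal H(r)\lesssim\nu_{[N]}+\sum_{|I|\ge4}\chi_I^3\omega_I$. We first prove this without the factors $\chi_I^3$, and then insert them.

**A contraction from parent to children.** We show that for $|I|\ge4$,

$$\nu_{I^-}+\nu_{I^+}\le0.95\,\nu_I+C\omega_I.\tag{10}$$

By homogeneity, assume $\langle r\rangle_I=1$. Let $h=|H_I(r)|/2$ and $\epsilon=\max_\pm|W_I^\pm(r)|$, so that $\nu_I=4h^2$ and $\epsilon^2\le\omega_I$. Positivity of $r$ gives $|H_J(r)|\le2\langle r\rangle_J$ for every $J$. Hence the left side of (10) is at most $8$, which settles the case $\epsilon>0.01$.

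Suppose $\epsilon\le0.01$. The halves of $I$ have averages $1+h$ and $1-h$ in some order, and $h-\epsilon\le|H_{I^\pm}(r)|\le h+\epsilon$. The lighter half gives $h-\epsilon\le2(1-h)$, so $h\le0.67$. Therefore

$$\nu_{I^-}+\nu_{I^+}\le\frac{2(h+\epsilon)^2}{1-h^2}\le3.63\,(h+\epsilon)^2\le3.8\,h^2+C\epsilon^2 .$$

This proves (10). Summing it over $|I|\ge4$ and rearranging, we obtain a universal constant $C_1$ with

$$\mathcal H(r)\le20\,\nu_{[N]}+C_1\sum_{|I|\ge4}\omega_I.\tag{11}$$

**Discarding concentrated intervals.** Fix a positive integer $k$ with $200\,C_12^{-k}\le1/2$. Call an interval $I$ with $|I|\ge4$ *bad* if $\chi_I<2^{-k-2}$. Given $I$, let $r^{(l)}$ be obtained from $r$ by averaging over the dyadic subintervals of $I$ of length $\max\{2^{-l}|I|,1\}$.

Suppose that $\langle|r-r^{(k)}|\rangle_I\le\langle r\rangle_I$. Since $r^{(k)}\le2^k\langle r\rangle_I$,

$$\tfrac12\langle r\rangle_I\le\big\langle\min\{r,r^{(k)}\}\big\rangle_I\le\big\langle\sqrt{r\,r^{(k)}}\big\rangle_I\le\sqrt{2^k\langle r\rangle_I}\;\langle\sqrt r\rangle_I,$$

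so $I$ is not bad.

Let $\nu_{I,l}$ be the sum of $\nu_J$ over the dyadic $J\subseteq I$ with $|J|=2^{-l}|I|\ge2$; an empty sum is zero. For bad $I$, the preceding paragraph and Cauchy–Schwarz give

$$\langle r\rangle_I<\sum_{l\ge k}\big\langle|r^{(l+1)}-r^{(l)}|\big\rangle_I=\sum_{l\ge k}2^{-l-1}\sum_{\substack{J\subseteq I\\|J|=2^{-l}|I|\ge2}}|H_J(r)|\le\frac12\sum_{l\ge k}2^{-l/2}\sqrt{\langle r\rangle_I\,\nu_{I,l}} .$$

For each $l$ we have $\sum_I\nu_{I,l}\le\mathcal H(r)$. Dividing by $\langle r\rangle_I^{1/2}$ and using Minkowski's inequality,

$$\Big(\sum_{I\text{ bad}}\langle r\rangle_I\Big)^{1/2}\le\frac12\sum_{l\ge k}2^{-l/2}\sqrt{\mathcal H(r)}\le2\cdot2^{-k/2}\sqrt{\mathcal H(r)} .$$

Since $|W_I^\pm(r)|\le5\langle r\rangle_I$, we have $\omega_I\le50\langle r\rangle_I$. The bad intervals thus contribute at most $200\,C_12^{-k}\mathcal H(r)\le\mathcal H(r)/2$ to the right side of (11), and we absorb this into the left side. Every other interval satisfies $\omega_I\le2^{3k+6}\chi_I^3\omega_I$. As $k$ is universal, the lemma follows. ∎

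### 3.3 Stability of the Test Functions

We prove Lemma 3.6 by differentiating along a path from $p$ to $q$. The sequences $r$ on this path can be very irregular, so we need square function estimates that hold for every positive $r$. The factors $\chi_I$ make such estimates possible.

Let $\mathcal G_k(I)$ be the partition of $I$ into dyadic intervals of length $\max\{2^{-k}|I|,1\}$. With $J$ uniform in $\mathcal G_k(I)$, put

$$d_{I,k}(u)=\mathrm E_J\big|\langle u\rangle_J-\langle u\rangle_I\big|,\qquad\delta_{I,k}=\frac{d_{I,k}(r)}{\langle r\rangle_I}.$$

**Lemma 3.7.** Let $r$ be a positive sequence, let $u$ be a real sequence, and let $k\ge1$.

1. If $w=r$ or $w\equiv1$, then $\displaystyle\sum_I|I|\,\chi_I^2\,\delta_{I,k}^2\,\frac{\langle u\rangle_I^2}{\langle w\rangle_I}\le16k\sum_i\frac{u_i^2}{w_i}$.
2. $\displaystyle\sum_I|I|\,\chi_I^2\,\frac{d_{I,k}(u)^2}{\langle r\rangle_I}\le34k\sum_i\frac{u_i^2}{r_i}$.

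*Proof.* For any numbers $\Phi_I\ge0$, telescoping over the lengths of the intervals gives

$$\sum_I|I|\,(\mathrm E_J\Phi_J-\Phi_I)\le k\sum_i\Phi_{\{i\}}.\tag{12}$$

Fix $I$ and write $\delta=\delta_{I,k}$. The random variables $A=\langle\sqrt r\rangle_J/\langle\sqrt r\rangle_I$ and $B=\langle r\rangle_J/\langle r\rangle_I$ have mean one. By Cauchy–Schwarz,

$$\delta^2=(\mathrm E|B-1|)^2\le\mathrm E(\sqrt B-1)^2\,\mathrm E(\sqrt B+1)^2=4\big(1-(\mathrm E\sqrt B)^2\big).$$

For $m\in\{1,2\}$, Hölder's inequality gives $(\mathrm EB^{m/3})^3\le(\mathrm E\sqrt B)^2$. It also gives $1=(\mathrm EA)^4\le\mathrm E[A^4/B^m]\,(\mathrm EB^{m/3})^3$. Hence $\mathrm E[A^4/B^m]\ge1+\delta^2/4$. Taking $m=1$ when $w=r$ and $m=2$ when $w\equiv1$, this says

$$\mathrm E_J\big[\chi_J^2\langle w\rangle_J\big]\ge(1+\delta^2/4)\,\chi_I^2\langle w\rangle_I .$$

Let $R_I=(2-\chi_I^2)\langle w\rangle_I$, which lies between $\langle w\rangle_I$ and $2\langle w\rangle_I$. We have shown that $R_I-\mathrm E_JR_J\ge\frac14\delta^2\chi_I^2\langle w\rangle_I$. For $\Phi_I=\langle u\rangle_I^2/R_I$, Cauchy–Schwarz gives

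$$\mathrm E_J\Phi_J-\Phi_I\ge\langle u\rangle_I^2\Big(\frac1{\mathrm E_JR_J}-\frac1{R_I}\Big)\ge\frac{\chi_I^2\delta^2\langle u\rangle_I^2}{16\langle w\rangle_I}.$$

Since $\Phi_{\{i\}}=u_i^2/w_i$, item 1 follows from (12).

For item 2, take $\Phi_I=\langle u\rangle_I^2/\langle r\rangle_I$. Then

$$\mathrm E_J\Phi_J-\Phi_I=\mathrm E_J\frac{(\langle u\rangle_J-B\langle u\rangle_I)^2}{\langle r\rangle_J}\ge\frac{\big(\mathrm E_J|\langle u\rangle_J-B\langle u\rangle_I|\big)^2}{\langle r\rangle_I}.$$

Also $d_{I,k}(u)\le\mathrm E_J|\langle u\rangle_J-B\langle u\rangle_I|+\delta|\langle u\rangle_I|$. Therefore

$$\chi_I^2\,\frac{d_{I,k}(u)^2}{\langle r\rangle_I}\le2(\mathrm E_J\Phi_J-\Phi_I)+2\chi_I^2\delta^2\frac{\langle u\rangle_I^2}{\langle r\rangle_I}.$$

Multiply by $|I|$, sum over $I$, and apply (12) and item 1. ∎

*Proof (of Lemma 3.6).* Define $\Psi(r)=\sum_{I,\pm}|I|\,G_I^\pm(r)\,\langle\gamma_I^\pm u\rangle_I$. We must bound $|\Psi(p)-\Psi(q)|$. Let $r=r(\xi)$ be a smooth path of positive sequences, and let a dot denote $d/d\xi$. We first show that

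$$|\dot\Psi|\lesssim\sum_i\frac{u_i^2+\dot r_i^2}{r_i}.\tag{13}$$

**The coefficients of $u$.** Let $\gamma$ be admissible for $I$, and let $\gamma^{(k)}$ be obtained by averaging it over the members of $\mathcal G_k(I)$. Then $\gamma^{(0)}=0$. The difference $\gamma^{(k)}-\gamma^{(k-1)}$ sums to zero, is constant on members of $\mathcal G_k(I)$, and has absolute value at most $10\cdot2^{-k}$. Hence

$$|\langle\gamma u\rangle_I|\le10\sum_{k\ge1}2^{-k}d_{I,k}(u).$$

By Cauchy–Schwarz and item 2 of Lemma 3.7,

$$\sum_{I,\pm}|I|\,\frac{\chi_I^2}{\langle r\rangle_I}\langle\gamma_I^\pm u\rangle_I^2\lesssim\sum_{k\ge1}k2^{-k}\sum_i\frac{u_i^2}{r_i}\lesssim\sum_i\frac{u_i^2}{r_i}.\tag{14}$$

**The derivatives of the test functions.** Since $G_I^\pm=\langle\sqrt r\rangle_I^6\langle r\rangle_I^{-4}W_I^\pm(r)$,

$$\dot G_I^\pm=\frac{\chi_I^3}{\langle r\rangle_I}\Big[W_I^\pm(\dot r)+W_I^\pm(r)\Big(3\frac{\langle\dot r/\sqrt r\rangle_I}{\langle\sqrt r\rangle_I}-4\frac{\langle\dot r\rangle_I}{\langle r\rangle_I}\Big)\Big].$$

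Every sequence $v$ satisfies $|W_I^\pm(v)|\le5d_{I,2}(v)$. It follows that

$$\frac{\langle r\rangle_I}{\chi_I^2}(\dot G_I^\pm)^2\lesssim\chi_I^4\frac{d_{I,2}(\dot r)^2}{\langle r\rangle_I}+\chi_I^3\delta_{I,2}^2\langle\dot r/\sqrt r\rangle_I^2+\chi_I^4\delta_{I,2}^2\frac{\langle\dot r\rangle_I^2}{\langle r\rangle_I}.$$

We multiply by $|I|$ and sum, using $\chi_I\le1$ and Lemma 3.7. Item 2 bounds the first term, item 1 with $w\equiv1$ bounds the second, and item 1 with $w=r$ bounds the third. Thus

$$\sum_{I,\pm}|I|\,\frac{\langle r\rangle_I}{\chi_I^2}(\dot G_I^\pm)^2\lesssim\sum_i\frac{\dot r_i^2}{r_i}.\tag{15}$$

Now (13) follows from (14), (15) and Cauchy–Schwarz.

**Choosing the path.** We go from $p$ to $q$ in three legs, each parametrized by $\xi\in[0,1]$.

- From $p$ to $p+|u|$, move linearly. The $i$-th term of (13) integrates to $2\Theta(u_i,p_i)$.
- From $p+|u|$ to $q+|u|$, move $\sqrt r$ linearly. Here $\dot r_i^2/r_i\le4(\sqrt{p_i}-\sqrt{q_i})^2$. Also $u_i^2/r_i\le u_i^2/(\min\{p_i,q_i\}+|u_i|)\le\Theta(u_i,\min\{p_i,q_i\})$, because $s/(1+s)\le\log(1+s)$.
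- From $q+|u|$ to $q$, move linearly. The $i$-th term integrates to $2\Theta(u_i,q_i)$.

Integrating (13) along the three legs proves the lemma. ∎

### 3.4 Continuous Time Case

The constant in Theorem 3.1 does not depend on the number of scales, so the bound survives arbitrarily fine discretization. The details are in Appendix C.

**Theorem 3.8.** Let $(V_s)_{s\ge0}$ be an irreducible reversible continuous time chain on $[n]$, $n\ge2$. Let $T$ be the first time at which its worst-case variation distance from $\pi$ is at most $1/8$. Let $f_s:[n]\to\mathbb R$ be bounded and measurable in $s$, and zero outside $[0,t]$. Put

$$X=\int_0^t\big(f_s(V_s)-\mathrm E_\pi f_s\big)\,ds,\qquad\sigma^2=\sum_I\mathrm{osc}\Big(\int_If_s\,ds\Big)^2,$$

where $I$ ranges over the intervals $(k2^l,(k+1)2^l]$ with $k,l\in\mathbb Z$ and $2^l<2T$. Then items 1 and 2 of Theorem 3.1 hold.

If moreover the walk is stationary and $f_s=a(s)f$ with $f:[n]\to[0,1]$, then

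$$\log\mathrm Ee^X\le C\int_{\mathbb R}|\hat a(\theta)|^2\min\{T,1/|\theta|\}\,d\theta,$$

where $\hat a$ is the Fourier transform of $a$.

## A Construction of Chains That Resonate at a Given Frequency

We prove item 2 of Theorem 3.2. Scaling $a$ toward zero in the hypothesis gives $\mathrm{Var}\,X\le2\|a\|_{S'}^2$.

Suppose that a chain in the class and a function $f$ satisfy $\mathrm{Cov}(f(V_i),f(V_{i+k}))=v\,\mathrm{Re}\,\zeta^k$ for all $k\ge0$, where $|\zeta|<1$ and $v\ge1/8$. With the Poisson kernel $P_\zeta(z)=(1-|\zeta|^2)/|z-\zeta|^2$, we have

$$\mathrm{Var}\,X=\frac v2\oint|\hat a|^2\,(P_\zeta+P_{\bar\zeta}).$$

Fix $z$. Take $a$ to be the real part and then the imaginary part of $(t^{-1/2}z^i)_{i\le t}$, and add the two variance inequalities. The two functions $|\hat a|^2$ add up to the average of the Fejér kernels centered at $z$ and $\bar z$. Letting $t\to\infty$ gives

$$S'(z)\ge P_\zeta(z)/32.$$

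It remains to make $P_\zeta(z)$ large. Put $\epsilon=3/T\le1/4$ and $\Delta=|1-z|$, and note that $(1-\epsilon)^T<1/8$.

**The two reversible classes.** Let $\zeta$ be real with $|\zeta|\le1-\epsilon$. Consider the chain on $\{0,1\}$ that switches with probability $(1-\zeta)/2$, and let $f(x)=x$. This chain is reversible, has mixing time at most $T$, and has $v=1/4$. It is lazy when $\zeta\ge0$.

Take $\zeta=1-b$ with $b=\max\{\epsilon,\Delta/2\}$. Then $|z-\zeta|\le3b$ and $1-\zeta^2\ge b$, so

$$P_\zeta(z)\ge\frac1{9b}\gtrsim\min\{T,1/\Delta\}.$$

This settles the lazy reversible class. Without laziness we may also use $P_{-\zeta}(z)=P_\zeta(-z)$. Since $\min\{|1-z|,|1+z|\}\le|1-z^2|$, the reversible class follows.

**The other two classes.** By continuity, we may assume that $z$ is an $n$-th root of unity for some $n\ge3$. Let the states be the $n$-th roots of unity, and let $f(x)=(1+\mathrm{Re}\,x)/2$. Each step multiplies the state by an independent copy of a random root $U$. Then $v=1/8$ and $\zeta=\mathrm EU$. In both constructions below, $U$ is drawn uniformly with probability $\epsilon$, so the chain is ergodic with mixing time at most $T$.

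For the class of all chains, let $U=z$ with the remaining probability $1-\epsilon$. Then $\zeta=(1-\epsilon)z$ and $P_\zeta(z)\ge1/\epsilon$.

For lazy chains, let $U=1$ and $U=z^2$ with the remaining probabilities $1/2$ and $1/2-\epsilon$. Then $\zeta=z\,\mathrm{Re}\,z-\epsilon z^2$, and

$$|z-\zeta|\le\epsilon+\Delta^2/2,\qquad|\zeta|^2=(1-\epsilon)^2-(1-2\epsilon)(\mathrm{Im}\,z)^2 .$$

If $\mathrm{Re}\,z\ge0$, then $(\mathrm{Im}\,z)^2\ge\Delta^2/2$. So $1-|\zeta|^2\ge\epsilon+\Delta^2/4$, and $P_\zeta(z)\ge1/(2\epsilon+\Delta^2)\gtrsim S(z)$. If $\mathrm{Re}\,z<0$, then $S(z)\le1$, and the two-state chain with $\zeta=0$ suffices. ∎

## B The Upper Bounds in the Frequency Domain

We prove item 1 of Theorem 3.2. The first row is (2) with $L=T$.

**Lazy reversible chains.** The argument applies to every forward–backward chain with mixing time at most $T$. Let $L$ be the power of two in $[T,2T)$. By stationarity, prepending zeros to $a$ does not change the law of $X$. Apply Theorem 3.1 after prepending $0,1,\dots,L-1$ zeros, and average the resulting bounds on $\log\mathrm Ee^X$.

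An interval of length $h\in\{1,2,4,\dots,L\}$ that meets $[t]$ becomes dyadic for a fraction $1/h$ of these shifts. By Parseval's identity,

$$\log\mathrm Ee^X\lesssim\sum_h\frac1h\sum_{m\in\mathbb Z}(a_{m+1}+\dots+a_{m+h})^2=\oint|\hat a(z)|^2\sum_h\frac{|1+z+\dots+z^{h-1}|^2}h,$$

where $a_i=0$ outside $[t]$. The last sum is at most $\sum_h\min\{h,\,4/(h|1-z|^2)\}$. Splitting it into two geometric series bounds it by $C\min\{T,|1-z|^{-1}\}$.

**Reversible chains.** The even steps and the odd steps each form a stationary walk on $M^2$. This chain is forward–backward and has mixing time at most $T$. If $b$ is the subsequence of $a$ at the even or at the odd steps, then $|\hat b(z^2)|=\frac12|\hat a(z)\pm\hat a(-z)|$. Hence

$$\oint|\hat b(z)|^2\min\{T,|1-z|^{-1}\}=\oint|\hat b(z^2)|^2\min\{T,|1-z^2|^{-1}\}\le\|a\|_S^2 .$$

Apply the previous case to both subsequences and combine them by Cauchy–Schwarz.

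**Lazy chains.** We first show that for every finite real sequence $b$,

$$\log\mathrm E\exp\Big(\sum_ib_i\big(f(V_{i+1})-f(V_i)\big)\Big)\le2\sum_ib_i^2.\tag{16}$$

Let $\Xi$ be the sum in the exponent, and let $Z=e^\Xi/\mathrm Ee^\Xi$. Put $\rho_i(x)=\mathrm E[Z\mid V_i=x]$ and $\psi_i(x)=\mathrm E[Z\mid V_i=V_{i+1}=x]$. In Lemma 2.2, keep only the contribution of the events $V_i=V_{i+1}$. Laziness gives

$$\sum_i\mathrm E_\pi\big[\ell(\psi_i,\rho_i)+\ell(\psi_i,\rho_{i+1})\big]\le4\,\mathrm{Ent}(Z).$$

Let $e_i=\big(\mathrm E_\pi(\sqrt{\rho_{i+1}}-\sqrt{\rho_i})^2\big)^{1/2}$. By (4), $\sum_ie_i^2\le8\,\mathrm{Ent}(Z)$. Also $|\mathrm E_\pi[f(\rho_{i+1}-\rho_i)]|\le\frac12\mathrm E_\pi|\rho_{i+1}-\rho_i|\le e_i$. Therefore

$$\mathrm E[Z\Xi]\le\sum_i|b_i|e_i\le2\sum_ib_i^2+\mathrm{Ent}(Z),$$

and (3) gives (16).

Now let $h=\lceil\sqrt T\rceil$ and $B(z)=(1+z+\dots+z^{h-1})/h$. Write $\hat a=B\hat a+(z-1)\hat b$, where $\hat b=\hat a\,(1-B)/(z-1)$ is a polynomial. After extending the walk, this splits $X$ into two sums. Apply (2) to the first and (16) to the second, and combine them by Cauchy–Schwarz:

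$$\log\mathrm Ee^X\lesssim\oint|\hat a|^2\Big(T|B|^2+\frac{|1-B|^2}{|1-z|^2}\Big).$$

We have $|B|\le\min\{1,2/(h|1-z|)\}$ and $|1-B|\le\min\{2,h|1-z|\}$. So the factor in parentheses is at most $8\min\{T,|1-z|^{-2}\}$. ∎

## C Continuous Time Case

*Proof (of Theorem 3.8).* Let $\Lambda$ be the generator, and let $L_0$ be the integer power of two in $[T,2T)$. Take a step size $b=2^{-m}\le L_0$. The chain $M=e^{b\Lambda}$ is ergodic and is the square of a reversible chain, so it is forward–backward. With $L=L_0/b$, the chain $M^L=e^{L_0\Lambda}$ mixes in one step, so $\lambda(M^L)\le1/2$.

Apply Theorem 3.1 to the walk $(V_{(i-1)b})_{i\ge1}$ with weight functions $\int_{(i-1)b}^{ib}f_s\,ds$, and call the resulting centered sum $X_b$. Its variance proxy is a partial sum of the series defining $\sigma^2$. Almost surely the walk jumps finitely often in $[0,t]$, so $X_b\to X$ boundedly as $m\to\infty$. This gives item 1, and item 2 follows from it as before.

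For $f_s=a(s)f$, average the bound of item 1 over time shifts in $[0,L_0)$. Let $h$ range over the integer powers of two up to $L_0$. By Plancherel's theorem,

$$\log\mathrm Ee^X\lesssim\sum_h\frac1h\int_{\mathbb R}\Big(\int_s^{s+h}a\Big)^2ds\lesssim\int_{\mathbb R}|\hat a(\theta)|^2\sum_h\min\Big\{h,\frac1{h\theta^2}\Big\}\,d\theta .$$

The inner sum is at most $C\min\{T,1/|\theta|\}$, which completes the proof. ∎
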